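# THE SIZE OF THE SECOND STAGE IN TWO-STAGE BANDITS

Claude

*Autonomous unpublished manuscript*

A Bernoulli arm with a known positive success rate and one with an unknown rate are pulled in two stages. First-stage successes have utility $\beta<1$, and the number of pulls has finite mean and is independent of the data. We ask how small the second stage of an optimal strategy can be, as a share of the expected number of pulls, when the known rate and the prior are unrestricted. Over all horizon distributions the infimum is exactly $e^{-1/(1-\beta)}$. It is exactly $(1-\beta)^{1/\beta}$ if the known arm is barred from the first stage. As $\beta\to1$, the infimum is asymptotic to $1-\beta$ over regular horizon distributions and to $\{\kappa(1-\beta)\}^{1/2}$ over known horizons, where $\kappa=0.772\ldots$.

*Key words and phrases.* Two-stage bandit, regular discounting, random horizon, prior-free bounds.

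## 1. Introduction

Two arms produce successes and failures. Arm 1 has a known success rate $\lambda>0$. Arm 2 has an unknown rate $\theta$, with prior distribution $\pi$ and prior mean $\mu$. Given $\theta$, all outcomes are independent. The total number of pulls, or horizon, is a positive integer $N$ with distribution $Q$. It has finite mean and is independent of $\theta$ and the outcomes.

A strategy selects arms sequentially during a first stage, ends that stage after a data-dependent number $K\ge0$ of pulls, and then commits to one arm. A success is worth $\beta$ in the first stage and 1 in the second. Throughout, $0\le\beta<1$ and $\varepsilon=1-\beta$, and strategies are nonrandomized. A strategy is *optimal* if it maximizes expected total utility. It is *single-arm* if it never pulls arm 1 in the first stage.

This model is due to Clayton and Witmer (1988), who write $\theta_1,\theta_2$ for $\lambda,\theta$. For regular $Q$ (Definition 3.1 below), they showed that some single-arm strategy is optimal and that the optimal $K$ increases with $\beta$. They also gave a truncation theorem for $K$, whose proof requires the posterior variance to tend to 0 uniformly in the data. The truncation point is not explicit and depends on the problem. These results leave open how much of the horizon an optimal first stage can consume.

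Related questions have been studied for trials of fixed size. With normal responses and a centered normal prior, Colton (1963) found that the Bayes trial uses at most one third of the patients. Cheng, Su and Berry (2003) and Stallard et al. (2017) obtained optimal sizes of order $N^{1/2}$ for a fixed smooth prior. The closest prior-free result is that of Rosenberg, Solan and Vieille (2010), who bounded the total myopic loss of an optimal rule under geometric discounting. Their bound is sharp when actions and signals can be designed freely. Here the only signals are the Bernoulli outcomes themselves.

We measure the second stage by its *share*
$$R=E(N-K)^+/E(N).$$
Let $R_{\rm all}(\beta)$ be the infimum of $R$ over all $\lambda,\pi,Q$ and all optimal strategies. Define $R_{\rm reg}(\beta)$ and $R_{\rm fix}(\beta)$ by restricting $Q$ to regular distributions and to point masses, respectively. Define $R_{\rm one}(\beta)$ by allowing every $Q$ but optimizing only among single-arm strategies. We prove that
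$$R_{\rm all}(\beta)=e^{-1/\varepsilon},\qquad R_{\rm one}(\beta)=\varepsilon^{1/\beta},$$
where $\varepsilon^{1/\beta}$ means $e^{-1}$ at $\beta=0$, and that, as $\beta\to1$,
$$R_{\rm reg}(\beta)\sim\varepsilon,\qquad R_{\rm fix}(\beta)\sim(\kappa\varepsilon)^{1/2},\qquad \kappa=\min_{x>0}\frac{e^x-1}{2x^2}.$$
Thus every $\beta<1$ guarantees the second stage a positive share, but the best guarantee has three different orders of magnitude, according to what is assumed about $N$.

## 2. Arbitrary discount sequences

Put $\alpha_n=P(N\ge n)$ and $\gamma_n=\sum_{i\ge n}\alpha_i$. Since $N$ is independent of the data, we may let the strategy run forever and weight pull $i$ by $\alpha_i$. If $\tau_i$ is the outcome of that pull under strategy $\tau$, the expected utility and the share are
$$u(\tau)=E\Big\{\beta\sum_{i\le K}\alpha_i\tau_i+\sum_{i>K}\alpha_i\tau_i\Big\},\qquad R=E(\gamma_{K+1})/\gamma_1 .$$
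Let $\mathcal F_n$ be generated by the first $n$ pulls, and put $m_n=E(\theta\mid\mathcal F_n)$ and $h_n=\max\{\lambda,m_n\}$.

The following lemma adapts the telescoping argument of Rosenberg, Solan and Vieille (2010, Theorem 2.1) to a general discount sequence.

**LEMMA 2.1.** *Let $\tau$ be optimal, or optimal among single-arm strategies. Then almost surely $K<\infty$ and $\gamma_{K+1}>0$. On $\{K\ge n\}$,*
$$\varepsilon\lambda\,E\Big\{\log\frac{\gamma_{n+1}}{\gamma_{K+1}}\,\Big|\,\mathcal F_n\Big\}\le E(h_K\mid\mathcal F_n)-h_n. \tag{2.1}$$

**PROOF.** Suppose $\gamma_{n+1}>0$. On $\{K\ge n\}$, let $\gamma_{n+1}V_n$ be the conditional expected utility of pulls $n+1,n+2,\ldots$. The continuation of $\tau$ after any history of positive probability is optimal in its class, and immediate commitment is always available. Hence
$$h_n\le V_n\le E(\max\{\lambda,\theta\}\mid\mathcal F_n),\qquad V_n=h_n\ \text{ on }\{K=n\}. \tag{2.2}$$

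On $\{K>n\}$, let $b_n\in\{\lambda,m_n\}$ be the mean of the arm pulled next. If $\gamma_{n+2}=0$, then $V_n=\beta b_n<h_n$, which is impossible. So $a_n=\alpha_{n+1}/\gamma_{n+2}$ is finite and positive. From
$$\gamma_{n+1}V_n=\alpha_{n+1}\beta b_n+\gamma_{n+2}E(V_{n+1}\mid\mathcal F_n)$$
we obtain
$$E(V_{n+1}\mid\mathcal F_n)-V_n=a_n(V_n-\beta b_n)\ge\varepsilon a_nh_n. \tag{2.3}$$
The right side is at least $\varepsilon\lambda\log(1+a_n)=\varepsilon\lambda\log(\gamma_{n+1}/\gamma_{n+2})$. Summing gives, for $j\ge n$,
$$\varepsilon\lambda\,E\Big\{\log\frac{\gamma_{n+1}}{\gamma_{(K\wedge j)+1}}\,\Big|\,\mathcal F_n\Big\}\le E(V_{K\wedge j}\mid\mathcal F_n)-h_n\le1.$$
Since $\gamma_j\to0$, this forces $K<\infty$ almost surely. Letting $j\to\infty$ yields (2.1). □

**THEOREM 2.1.** *Let $0\le\beta<1$.*

(a) *For every $\lambda>0$, $\pi$ and $Q$, every optimal strategy has $R\ge e^{-(1-\lambda)/\varepsilon}$. Moreover, $R_{\rm all}(\beta)=e^{-1/\varepsilon}$.*

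(b) *$R_{\rm one}(\beta)=\varepsilon^{1/\beta}$.*

*Both infima are approached with finitely supported $\pi$ and $Q$, however ties between optimal strategies are broken.*

The examples release information just fast enough to keep the first stage open. This principle is familiar from dynamic information design [Ely and Szydlowski (2020), Koh and Sanguanmoo (2022)], where a designer chooses the signals. We obtain the same effect from exchangeable Bernoulli outcomes by interlacing the scales of $\pi$ and $Q$.

**PROOF.** *Lower bounds.* Since $\max\{\lambda,\theta\}\le\lambda+(1-\lambda)\theta$,
$$E(h_K)-h_0\le\lambda+(1-\lambda)\mu-\max\{\lambda,\mu\}\le\lambda(1-\lambda).$$
The bound in (a) follows from (2.1) with $n=0$ and Jensen's inequality.

For (b), put $W_n=(V_n-m_n)/\lambda$. By (2.2), $0\le W_n\le1$ and $m_n/\lambda\ge1-W_n$. Now $b_n=m_n$, so on $\{K>n\}$ equation (2.3) gives
$$E(W_{n+1}\mid\mathcal F_n)-W_n=a_n(W_n+\varepsilon m_n/\lambda)\ge a_n(\varepsilon+\beta W_n).$$
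Let $\psi(w)=(\varepsilon+\beta w)^{1/\beta}$, or $\psi(w)=e^{w-1}$ if $\beta=0$. This function is increasing and convex, with $\psi(1)=1$ and $(\varepsilon+\beta w)\psi'(w)=\psi(w)$. Bounding $\psi$ below by its tangent at $W_n$ gives
$$E\{\psi(W_{n+1})\mid\mathcal F_n\}\ge(1+a_n)\psi(W_n).$$
Thus $\gamma_{n+1}\psi(W_n)$, stopped at $K$, is a bounded submartingale. It follows that $R\ge\psi(W_0)\ge\varepsilon^{1/\beta}$.

*Construction.* Fix an integer $J\ge1$ and a number $c>1$. For $1\le k\le J+1$, put
$$e_k=\varepsilon\ \text{ in case (a)},\qquad e_k=\varepsilon+\beta(k-1)/J\ \text{ in case (b)}.$$
Let $g_0=1$, $g_{J+1}=0$ and $g_k=g_{k-1}/\{1+1/(cJe_k)\}$ for $1\le k\le J$. Put $p_k=g_{k-1}-g_k$. Then
$$g_k/J-e_kp_k=(c-1)e_kp_k>0,\qquad 1\le k\le J. \tag{2.4}$$

Let $L$ be a large integer. Put $n_0=0$ and $n_k=L^{3k-3}$ for $1\le k\le J+1$, and call the pulls $n_{k-1}<i\le n_k$ *block $k$*. Set
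$$\alpha_i=\frac{p_k}{p_1(n_k-n_{k-1})}\quad\text{for $i$ in block $k$},$$
and $\alpha_i=0$ after the last block. Then $\alpha_1=1$ and, for large $L$, the sequence is nonincreasing, so it defines a distribution $Q$. Block $k$ carries the fraction $p_k$ of $\gamma_1$, and the later blocks together carry $g_k$.

Let $\lambda=L^{-3J}$. For $1\le k\le J$, let $\pi$ put mass $\lambda/(J\rho_k)$ at $\rho_k=L^{2-3k}$, and let the remaining mass be at 0. Then $\pi(\{0\})\ge1-L^{-2}$.

Write $P_0$ and $P_k$ for probabilities given $\theta=0$ and $\theta=\rho_k$. Under any strategy, $P_0$ and $P_k$ differ on $\mathcal F_{n_k}$ by at most $n_k\rho_k=1/L$ in total variation. Below, $o(1)$ refers to $L\to\infty$ and is uniform over strategies and pulls.

*Utility of an arbitrary strategy.* In case (b), consider only single-arm strategies. Let $D_i=\beta$ for $i\le K$ and $D_i=1$ otherwise. Then
$$\lambda^{-1}E(D_i\tau_i)=E_0(D_i;\text{ pull $i$ is on arm 1})+\frac1J\sum_{k=1}^JE_k(D_i;\text{ pull $i$ is on arm 2})+o(1). \tag{2.5}$$
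Suppose pull $i$ lies in block $l$. For $k\ge l$, we may replace $E_k$ by $E_0$. For $k<l$, the $k$th expectation is at most the $P_k$-probability of not having committed to arm 1 by time $n_k$, and in this probability we may replace $P_k$ by $P_0$.

Hence (2.5) is at most $E_0(\xi_i)+o(1)$. Here, with $j=\#\{k:1\le k\le J,\ n_k<K\}$, the variable $\xi_i$ takes the following values.

| | Arm 1 | Arm 2 |
|---|---|---|
| $i\le K$ | $\beta+(l-1)/J$ | $\beta\{1-(l-1)/J\}+(l-1)/J$ |
| $i>K$ | $1+j/J$ | $1$ |

We have $l-1\le j$ when $i\le K$, and $l-1\ge j$ when $i>K$. In both cases (a) and (b), therefore,
$$\xi_i\le1+\min\{l-1,j\}/J-e_l\,1_{\{i\le K\}}.$$
Blocks $1,\ldots,j$ lie in the first stage. Multiplying by $\alpha_i/\gamma_1$ and summing gives
$$\frac{u(\tau)}{\lambda\gamma_1}\le1+E_0\sum_{k=1}^{j}(g_k/J-e_kp_k)+o(1). \tag{2.6}$$

*A matching strategy.* For $1\le k\le J$, call the first $L^{3k-1}$ pulls of block $k+1$ *probe $k$*. The probes carry a fraction $o(1)$ of $\gamma_1$. In the first stage, pull arm 2 during the probes. Outside them, pull arm 1 in case (a) and arm 2 in case (b). Commit to arm 2 at its first success. If it has had no success by the end of probe $J$, commit to arm 1.

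Under $P_k$, with probability at least $1-L^{-1}-e^{-L}$, the first success on arm 2 occurs during probe $k$. By (2.5), the value of $u/(\lambda\gamma_1)$ tends to
$$\beta(1-g_J)+g_J+\sum_{k=1}^J\frac{g_k}J\ \text{ in case (a)},\qquad g_J+\sum_{k=1}^J\frac{\beta(1-g_k)+g_k}{J}\ \text{ in case (b)}.$$
Each expression equals $1+\sum_{k=1}^J(g_k/J-e_kp_k)$. For the second, use $\sum_{k=1}^J(1-g_k)=\sum_{k=1}^J(J-k+1)p_k$.

The terms in (2.4) are positive and do not depend on $L$. So (2.6) shows that every strategy optimal in its class has $P_0(j=J)\to1$, and hence $R\le g_J+o(1)$. Finally, as $J\to\infty$,
$$-\log g_J\to\frac1{c\varepsilon}\ \text{ in case (a)},\qquad -\log g_J\to\frac1c\int_0^1\frac{dx}{\varepsilon+\beta x}\ \text{ in case (b)}.$$
Letting $c\downarrow1$ completes the proof. □

Comparing (a) and (b) shows that a share exponentially small in $1/\varepsilon$ requires first-stage pulls of the known arm.

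## 3. Regular sequences and known horizons

We now restrict $Q$, beginning with the class introduced by Berry and Fristedt (1979).

**DEFINITION 3.1.** The distribution $Q$ is *regular* if $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for all $n$.

Geometric distributions and point masses are regular. We use Theorem 2.2 of Clayton and Witmer (1988), which states that for regular $Q$ and any $\beta,\lambda,\pi$, some single-arm strategy is optimal.

**LEMMA 3.1.** *If $Q$ is regular, every optimal strategy is almost surely single-arm.*

**PROOF.** A single-arm strategy has utility $\beta\mu\gamma_1+E\{\gamma_{K+1}(h_K-\beta m_K)\}$. Apply the cited theorem to the tail of the discount sequence. If the current distribution of $\theta$ is $\nu$, the maximal utility of pulls $n+1,n+2,\ldots$, divided by $\gamma_{n+1}$, is
$$\beta E_\nu(\theta)+\sup_TE_\nu\Big\{\frac{\gamma_{n+T+1}}{\gamma_{n+1}}(h_T-\beta m_T)\Big\}.$$
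Here $T$ ranges over stopping times for fresh observations on arm 2, and $T=\infty$ contributes 0. We have $h_T-\beta m_T\ge0$, and regularity makes each ratio nonincreasing in $n$. The whole expression is therefore nonincreasing in $n$.

A first-stage pull of arm 1 leaves $\nu$ unchanged. It would thus give $V_{n+1}\le V_n$, contrary to (2.3). □

**EXAMPLE 3.1.** Let $Q$ be geometric, and let $\pi(\{1\})=\lambda=1-\pi(\{0\})$. Immediate commitment yields $(1+\gamma_2)\lambda$. One pull on arm 2 reveals $\theta$, and committing after it yields $\beta\lambda+\gamma_2\lambda(2-\lambda)$. If $\gamma_2(1-\lambda)>\varepsilon$, Lemmas 2.1 and 3.1 show that every optimal strategy has $K=1$. Then $R=\gamma_2/(1+\gamma_2)$, which can be made arbitrarily close to $\varepsilon/(1+\varepsilon)$.

Theorem 2.1(b), Lemma 3.1 and this example give the following result.

**THEOREM 3.1.** *For $0\le\beta<1$,*
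$$(1-\beta)^{1/\beta}\le R_{\rm reg}(\beta)\le\frac{1-\beta}{2-\beta}.$$
*In particular, $R_{\rm reg}(\beta)\sim1-\beta$ as $\beta\to1$.*

When $N$ is known and $\beta$ is near 1, the guaranteed share is much larger.

**THEOREM 3.2.** *As $\beta\to1$, $R_{\rm fix}(\beta)\sim\{\kappa(1-\beta)\}^{1/2}$, where $\kappa=\min_{x>0}(e^x-1)/(2x^2)=0.772\ldots$.*

The main step is to show that so small a share is possible only if, with high probability, all outcomes on arm 2 are identical.

Let $Y_1,\ldots,Y_N$ be the successive outcomes on arm 2, whether observed or not, and put $S_n=Y_1+\cdots+Y_n$. By Lemma 3.1 we may now take $\mathcal F_n=\sigma(Y_1,\ldots,Y_n)$ for all $n\le N$. Then $h_n$ is a submartingale. Write $m(n,s)=E(\theta\mid S_n=s)$. This is nondecreasing in the number of successes and nonincreasing in the number of failures. Since $\gamma_{n+1}=N-n$, Lemma 2.1 gives $K\le N-1$, and so $R\ge1/N$.

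**LEMMA 3.2.** *Along any sequence of known-horizon problems and optimal strategies with $R^2\le\varepsilon\to0$,*
$$\max\{P(S_N=0),\,P(S_N=N)\}\to1.$$

**PROOF.** We have $N\to\infty$. A prior concentrated on $\{0,1\}$ gives $K\le1$, which is incompatible with $R\to0$. So we may assume that all outcome sequences have positive probability. Let $c$ be the least $s$ with $m(N,s)>\lambda$. It exists, since otherwise $h_n\equiv\lambda$ and (2.1) gives $K=0$.

Put $\ell=\lceil NR^{1/2}\rceil$, $n=N-\ell$ and $\delta=\ell/N$. Then $R^{1/2}\le\delta\le2R^{1/2}$, so $\delta\to0$ and $\varepsilon\ge\delta^4/16$. By Markov's inequality, the event $D=\{N-K\le\ell/2\}$ has probability tending to 1. By (2.1) and optional sampling,
$$\varepsilon\lambda(\log2)P(D\mid\mathcal F_n)\le\Gamma(S_n),\qquad\text{where }\Gamma(s)=E(h_N-h_n\mid S_n=s). \tag{3.1}$$

*Step 1: the final choice must still be in doubt at time $n$.* Let $G(s)=P(S_N\ge c\mid S_n=s)$, with $G(n+1)=1$. This function is nondecreasing, and
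$$\Gamma(s)\le E\{(\lambda-m_N)^+\mid S_n=s\}\le\lambda\{1-G(s)\}.$$
Also, both $\Gamma(s)$ and $m(n,s)-\lambda$ are at most
$$E\{(m_N-\lambda)^+\mid S_n=s\}\le E(\theta1_{\{S_N\ge c\}}\mid S_n=s)\le m(n,s)G(s+1).$$
For $s<n$, the last inequality holds because the distribution proportional to $\theta^{s+1}(1-\theta)^{n-s}\pi(d\theta)$ is stochastically smaller than the posterior given $S_n=s+1$. For $s=n$ it is trivial. If $G(s+1)\le1/2$, it follows that $m(n,s)\le2\lambda$ and $\Gamma(s)\le2\lambda G(s+1)$.

Thus $\Gamma(S_n)\le2\lambda\delta^5$ on the event
$$B=\{G(S_n)>1-\delta^5\}\cup\{G(S_n+1)<\delta^5\}.$$
By (3.1), $P(B\cap D)=O(\delta)$, and hence $P(B)\to0$. At most one $s$ satisfies $G(s)<\delta^5\le G(s+1)$. Call it $s_*$, taking $s_*=0$ if there is none. With probability tending to 1,
$$S_n=s_*\quad\text{or}\quad\delta^5\le G(S_n)\le1-\delta^5. \tag{3.2}$$

*Step 2: this confines $S_n$ to a small set.* Put $v=\min\{c,N-c\}$ and $t=20+\delta^{1/8}v^{1/2}$. Given $S_N=c$, the variable $|S_n-nc/N|$ is distributed as $|H-\delta v|$. Here $H$ counts how many of $v$ positions, drawn without replacement from $N$, fall among the last $\ell$. We claim that, for small $\delta$,
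$$P(|H-\delta v|\ge t)\le\delta^{10}.$$
If $v\le\delta^{-1/2}$, this probability is at most $P(H\ge20)\le(\delta v)^{20}\le\delta^{10}$.

Suppose instead that $v>\delta^{-1/2}$. The moment generating function of $H$ is at most that of the binomial$(v,\delta)$ distribution [Hoeffding (1963), Theorem 4]. Bernstein's inequality therefore bounds the probability by
$$2\exp\{-t^2/(2\delta v+t)\}\le2\exp\{-\delta^{-1/8}/3\},$$
which proves the claim.

The conditional distribution of $S_n$ is stochastically increasing in $S_N$. Hence
$$P(S_n\le nc/N-t,\ S_N\ge c)\le\delta^{10},\qquad P(S_n\ge nc/N+t,\ S_N<c)\le\delta^{10}.$$
Consequently, the probability that $|S_n-nc/N|\ge t$ and $\delta^5\le G(S_n)\le1-\delta^5$ is at most $2\delta^5$. By (3.2),
$$P(S_n\in I)\to1,\qquad\text{where }I=\{s_*\}\cup\{s:|s-nc/N|<t\}. \tag{3.3}$$

*Step 3: only a nearly degenerate binomial can satisfy (3.3).* We show that $N\theta(1-\theta)\to0$ in $\pi$-probability. Otherwise, along a subsequence, we can choose values of $\theta$ with $N\theta(1-\theta)$ bounded away from 0 and $P(S_n\in I\mid\theta)\to1$. The form of $I$ is unchanged when successes and failures are interchanged. So we may assume that $\theta\le1/2$ and $n\theta\to a\in(0,\infty]$.

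If the interval in (3.3) contains a point $s\ge0$, then $v\le c\le2(s+20+v^{1/2})$. Hence $v=O(s+1)$ and $t=20+o\{(s+1)^{1/2}\}$.

Suppose $a<\infty$. For each fixed $j$, the set $I$ eventually contains at most 42 integers of $[0,j]$. But $S_n$ converges to a Poisson distribution with positive mean, whose 42 largest atoms have total mass less than 1. Taking $j$ large gives a contradiction.

Suppose $a=\infty$. Then $S_n\le2n\theta$ with probability tending to 1. The set $I$ contains $o\{(n\theta)^{1/2}\}$ integers of $[0,2n\theta]$, each of probability $O\{(n\theta)^{-1/2}\}$. This is again a contradiction.

Since $P(0<S_N<N\mid\theta)\le2N\theta(1-\theta)$, we conclude that $P(S_N=0)+P(S_N=N)\to1$. If both terms were bounded away from 0 along a subsequence, then $P(B)\to0$ would force $G(1)>0$ and $G(n)<1$. These imply $n<c\le\ell+1$, which is impossible because $\delta\to0$. □

**PROOF OF THEOREM 3.2.** *Lower bound.* Since $\kappa<1$, it suffices to show that $\liminf R^2/\varepsilon\ge\kappa$ along any sequence as in Lemma 3.2. Passing to subsequences, we may assume that $P(S_N=0)\to1$ or that $P(S_N=N)\to1$.

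For $k\ge2$ and $0\le y\le1$,
$$y^2(1-y)^{k-1}\le\frac{1-(1-y)^k}{2\kappa(k-1)^2}. \tag{3.4}$$
Indeed, for $0<y<1$, write $(1-y)^{k-1}=e^{-x}$. Then $y\le x/(k-1)$ and $2\kappa x^2e^{-x}\le1-e^{-x}\le1-(1-y)^k$.

Suppose first that $P(S_N=0)\to1$. Let $k$ be the value of $K$ when every pull fails, and put $d=N-k\ge1$. Then $d\le\{1+o(1)\}NR$, so $k/N\to1$. Define
$$Z=E\{\theta^2(1-\theta)^{k-1}\},\qquad\Delta_j=E\{(\lambda-\theta)(1-\theta)^j\}.$$
For $j\ge k-1$, we have $\Delta_{j+1}-\Delta_j=E\{\theta(\theta-\lambda)(1-\theta)^j\}\le Z$. We claim that
$$\Delta_{N-1}\le2dZ. \tag{3.5}$$
If $\Delta_k\le0$, this is immediate. Otherwise the strategy commits to arm 1 after $k$ failures. Compare this with committing to arm 1 after $k-1$ failures. Given $\theta$, the extra pull costs $\lambda-\beta\theta$. The remaining pulls gain nothing if it fails, and at most $d\theta$ if it succeeds. Optimality gives
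$$\Delta_{k-1}\le E\{(\lambda-\beta\theta)(1-\theta)^{k-1}\}\le dZ,$$
and (3.5) follows.

Next, the optimal strategy is at least as good as committing to arm 2 at once. Since $N\mu=E\{S_K+(N-K)m_K\}$, this says that
$$\varepsilon E(S_K)\le E\{(N-K)(\lambda-m_K)^+\}.$$
We have $S_K\ge1$ unless the first $k$ outcomes are all failures. Also,
$$\lambda-m_K\le\lambda-m(N-1,0)=\Delta_{N-1}/P(S_{N-1}=0).$$
By (3.5) and (3.4),
$$\varepsilon P(S_k\ge1)\le\frac{2NRdZ}{P(S_{N-1}=0)}\le\frac{NRd\,P(S_k\ge1)}{\kappa(k-1)^2P(S_{N-1}=0)}.$$
Since $P(S_k\ge1)>0$, we obtain $\varepsilon\le\{1+o(1)\}R^2/\kappa$, as required.

Suppose next that $P(S_N=N)=E(\theta^N)\to1$. Now let $k=N-d$ be the value of $K$ when every pull succeeds. Again $1\le d\le\{1+o(1)\}NR$. By (3.4) with $y=1-\theta$,
$$Z'=E\{(1-\theta)^2\theta^{k-1}\}=o(N^{-2}).$$
For $k-1\le j<N$,
$$m(j+1,j+1)-m(j,j)=\frac{\operatorname{Var}(\theta\mid S_j=j)}{m(j,j)}\le\frac{Z'}{E(\theta^N)}.$$
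Apply (2.3) after $k-1$ successes, where $a_{k-1}=1/d$. Since $V_k\le\max\{\lambda,m(N,N)\}$ and $V_{k-1}\ge h_{k-1}$,
$$\frac{\varepsilon\,m(k-1,k-1)}d\le m(N,N)-m(k-1,k-1)\le\frac{(d+1)Z'}{E(\theta^N)}.$$
As $m(k-1,k-1)\ge E(\theta^N)\to1$, this gives $\varepsilon=o(R^2)$. That contradicts $R^2\le\varepsilon$, so this case cannot occur.

*Upper bound.* Let $x=1.59\ldots$ attain the minimum defining $\kappa$. For $N\ge3$, put $\rho=x/N$ and $q=1-\rho$. Fix $z>0$ and, for small $\lambda<\rho$, let $\pi$ put mass $p=z\lambda/\rho$ at $\rho$ and the rest at 0.

A success reveals that $\theta=\rho$, after which an optimal strategy commits to arm 2 at once. For $0\le j\le N-1$, let $\sigma_j$ be the single-arm strategy that does this and that commits to arm 1 after $j$ failures. An optimal strategy is either one of the $\sigma_j$, or uses only arm 2 and has utility at most $N\mu$. Direct calculation gives
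$$u(\sigma_{j+1})-u(\sigma_j)=z\lambda q^j\{\beta+(N-j-1)(\rho-\lambda)\}-\lambda(1-p+pq^j),$$
$$u(\sigma_{N-1})-N\mu=\lambda(1-p+pq^{N-1})-z\lambda q^{N-1}-\varepsilon p(1-q^{N-1}).$$
Divide by $\lambda$ and let $\lambda\to0$. The limits are, respectively,
$$zq^j\{\beta+(N-j-1)\rho\}-1\qquad\text{and}\qquad1-zq^{N-1}-\varepsilon z(1-q^{N-1})/\rho.$$
The first is positive for all $j\le N-2$ when $z>z_0=q^{2-N}/(\beta+\rho)$. At $z=z_0$, the second is positive if and only if
$$\varepsilon<\varepsilon_N=\frac{2\rho^2}{\rho+q^{2-N}-q}.$$

Suppose $\varepsilon<\varepsilon_N$. Take $z$ slightly larger than $z_0$, and then take $\lambda$ small. The strategy $\sigma_{N-1}$ is uniquely optimal, and its share is at most $1/N+p$. Letting $\lambda\to0$ shows that $R_{\rm fix}(\beta)\le1/N$.

Finally, $\varepsilon_N\sim1/(\kappa N^2)$. For fixed $\eta\in(0,1)$ and all small $\varepsilon$, we may therefore take $N=\lfloor(1-\eta)(\kappa\varepsilon)^{-1/2}\rfloor$. Letting $\eta\to0$ completes the proof. □

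## 4. Discussion

If the first stage is a clinical trial, $R$ is the share of the expected patient population that is treated after the trial. The lower bounds on $R$ hold whatever the investigator's prior. At $\beta=0.9$, for instance, a regular horizon guarantees a share of more than 7.7 percent, and no guarantee above 9.1 percent is possible. Without regularity, the best guarantee is $e^{-10}$, less than 0.005 percent. Barring the standard treatment from the trial restores the 7.7 percent guarantee for every horizon distribution.

These are worst-case statements. In each of our examples the known success rate tends to 0, and we have not determined the best bounds for a fixed $\lambda$.

For fixed $\beta$, the exact values of $R_{\rm reg}(\beta)$ and $R_{\rm fix}(\beta)$ also remain open. We conjecture that Example 3.1 is extremal among regular distributions, so that $R_{\rm reg}(\beta)=(1-\beta)/(2-\beta)$. By Theorem 2.1(b), a proof would have to use more than optimality among single-arm strategies.

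## REFERENCES

BERRY, D. A. and FRISTEDT, B. (1979). Bernoulli one-armed bandits—arbitrary discount sequences. *Ann. Statist.* **7** 1086–1105.

CHENG, Y., SU, F. and BERRY, D. A. (2003). Choosing sample size for a clinical trial using decision analysis. *Biometrika* **90** 923–936.

CLAYTON, M. K. and WITMER, J. A. (1988). Two-stage bandits. *Ann. Statist.* **16** 887–894.

COLTON, T. (1963). A model for selecting one of two medical treatments. *J. Amer. Statist. Assoc.* **58** 388–400.

ELY, J. C. and SZYDLOWSKI, M. (2020). Moving the goalposts. *J. Political Economy* **128** 468–506.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KOH, A. and SANGUANMOO, S. (2022). Attention capture. Preprint, arXiv:2209.05570.

ROSENBERG, D., SOLAN, E. and VIEILLE, N. (2010). On the optimal amount of experimentation in sequential decision problems. *Statist. Probab. Lett.* **80** 381–385. arXiv:0907.2002.

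STALLARD, N. et al. (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. *Biometrical J.* **59** 609–625.
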